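\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{\bf Interaction tests for many-level and continuous covariates with covariate-adaptive randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stratified-adjusted Wald test of Zhang and Ma is an asymptotically exact test of treatment-covariate interaction under covariate-adaptive randomization when the numbers of covariate levels and strata are fixed. We show that it can over-reject once the number of levels reaches order $n^{2/3}$, and we construct a pairwise-adjusted test to replace it. Under conditional moment conditions, the new test is asymptotically exact for continuous covariates and for categorical covariates with up to $o(n^2)$ levels of comparable probability. It uses no knowledge of the design, but requires that stratum sizes diverge and treated proportions stabilize, uniformly over strata. The number of strata may grow; if it is bounded, the design may be response-adaptive. For such categorical covariates, with consistently chosen adjustment and weights, we derive the limiting power. With bounded outcomes and strata of more than logarithmic size, no test has larger local maximin power. For stratification covariates with a diverging number of repeated levels, under permuted blocks with at least two places per arm, a companion test is asymptotically exact however small the strata are.
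\end{abstract}

\section{Introduction}

A randomized trial is rarely summarized by its average treatment effect alone. Investigators also ask whether the effect changes with a baseline covariate, and they answer with an interaction test. The covariate may be sex, but it may equally be the recruiting center, a genotype with hundreds of levels, or a continuous biomarker. The test must also be valid under the allocation scheme actually used. This is often a covariate-adaptive scheme, such as stratified permuted blocks or minimization, under which assignments are dependent.

Model-free inference on the average effect under such schemes was developed by \citet{BCS18,BCS19} and \citet{YYS22}, and extended to many strata by \citet{XLM24}. \citet{ZM23} gave the corresponding theory for interactions. Their main result (Theorems 14 and 15 and Lemma 8) is that a stratified-adjusted Wald test has the nominal limiting size and improves on tests based on simple differences in means. It assumes a fixed number of covariate levels, a fixed number of strata, and assignments that ignore outcomes. They leave open continuous covariates, adjustment for further variables, and response-adaptive allocation. We recall, but have not been able to consult, later work by the same authors on efficient inference for a finite-dimensional interaction parameter of a continuous covariate.

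More is known for independent observations. \citet{CHIM08}, \citet{LSV26} and \citet{OSH26} test nonparametrically whether a conditional treatment effect is constant. \citet{AP04} and \citet{Park17} test the equality of many means or proportions. \citet{AS23} test a fixed or growing number of restrictions in a heteroskedastic linear model, conditionally on the regressors. Their test needs the regression to remain estimable when an observation is left out, so the number of restrictions is below the sample size. In our problem, assignments are dependent, a subgroup effect averages over strata with unknown weights, and most subgroups may lack one of the two arms.

This study extends the theorem of \citet{ZM23} in three ways. The need for a new test is shown by Theorem \ref{thm:fail}: in a Gaussian example, their test keeps its size only if the number of levels is $o(n^{2/3})$.
\begin{enumerate}
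\item Our main result, Theorem \ref{thm:size}, gives an asymptotically exact test under moment conditions and a uniform version of their balance assumption. It covers continuous covariates and up to $o(n^2)$ levels. It allows a growing number of strata, or response-adaptive allocation within a bounded number of strata. One calibration serves for few and for many levels.
\item For levels of comparable probability and consistent tuning, Theorem \ref{thm:power} gives the limiting power. In the setting of \citet{ZM23}, it equals that of their test. Theorem \ref{thm:opt} replaces their comparison among three tests by a local maximin bound over all tests, for bounded outcomes and strata of more than logarithmic size.
\item For stratification covariates with many levels under permuted blocks, Theorem \ref{thm:block} removes all conditions on stratum sizes.
\end{enumerate}

Several ingredients are borrowed. Kernel tests of conditional moments go back to \citet{B82} and \citet{Z96}, and our kernel centering is that of \citet{SR14}. Representing a trial by independent sequences, one per stratum and arm, follows \citet{MP00} and \citet{BCS18}. Lemma \ref{lem:inv} combines ideas of \citet{R79}, \citet{dJ87}, \citet{DM94} and \citet{H52}, and we do not claim it as new; see also arXiv:2612.39910 on the bootstrap with sample-size-dependent kernels. The lower bound uses the efficient score of \citet{H98} and mixtures as in \citet{IS03}. \citet{A22} gives related bounds for average effects under adaptive designs. The main new step is Lemma \ref{lem:red}. It reduces both a pair-weighted quadratic statistic and its calibration matrix to their counterparts under simple randomization, with errors that do not depend on the rank of the kernel.

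Section \ref{sec:frame} sets out the framework. Section \ref{sec:test} presents the test, Section \ref{sec:opt} studies its optimality, and Section \ref{sec:small} treats small strata. Section \ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Framework and notation}\label{sec:frame}

Let $W_i=(Y_i(1),Y_i(0),Z_i)$, $i=1,\dots,n$, be independent copies of $W=(Y(1),Y(0),Z)$, which has law $P$ and consists of two potential outcomes and the baseline covariates. With assignment $A_i\in\{0,1\}$ and outcome $Y_i=Y_i(A_i)$, we observe $O_i=(Z_i,A_i,Y_i)$. The stratum $S=S(Z)$ takes $J<\infty$ values with probabilities $p(s)>0$. Stratum $s$ contains $n(s)$ units, of which $n_a(s)$ are in arm $a$. We write $W^{(n)}$, $A^{(n)}$ and $S^{(n)}$ for the full sequences.

The covariate of interest $X=X(Z)$ takes values in an arbitrary measurable space and need not be a function of $S$. Put
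\[
\tau=E\{Y(1)-Y(0)\},\qquad \tau_x=E\{Y(1)-Y(0)\mid X=x\},\qquad \delta(x)=\tau_x-\tau .
\]
We test $H_0$: $\delta(X)=0$ almost surely, at a fixed level $\alpha\in(0,1)$.

The analyst chooses a nonrandom adjustment function $g(Z)$, which need not be a correct regression function, and a symmetric kernel $k$ with $E\{k(X,X')^2\}<\infty$. Here $X'$ is an independent copy of $X$. Let $R(a)=Y(a)-g(Z)-a\tau$ and
\begin{gather*}
\tilde k(x,y)=k(x,y)-Ek(x,X')-Ek(X,y)+Ek(X,X'),\\
q(x)=E\{\tilde k(x,X')^2\},\qquad \gamma^2=Eq(X).
\end{gather*}
The law $P$, the design, and the functions $S$, $X$, $g$ and $k$ may all depend on $n$. The positive constants $c$ and $C$ do not, although their values may change from line to line.

\begin{assumption}\label{as:design}
Either (a) $A^{(n)}\Perp W^{(n)}\mid S^{(n)}$, or (b) $J$ is bounded and $A_i\Perp W^{(n)}\mid (S^{(n)},O_1,\dots,O_{i-1})$ for every $i$.
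\end{assumption}

\begin{assumption}\label{as:bal}
There are nonrandom $\pi(s)\in[c,1-c]$ such that, in probability, $\min_s n(s)\to\infty$ and $\max_s|n_1(s)/n(s)-\pi(s)|\to0$.
\end{assumption}

\begin{assumption}\label{as:mom}
(i) $\lim_{t\to\infty}\limsup_n\sup_xE[R(a)^2I\{|R(a)|>t\}\mid X=x]=0$ for $a=0,1$.
(ii) $E[\var\{R(1)\mid S,X\}+\var\{R(0)\mid S,X\}\mid X=x]\ge c$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:ker}
$\gamma>0$ and $E\{q(X)^2\}/(n\gamma^4)+E\{\tilde k(X,X')^4\}/(n^2\gamma^4)\to0$.
\end{assumption}

Suppose that $P$ and the strata are fixed, $X$ has finitely many levels, and $g$ is a fixed function of $(S,X)$. Then Assumptions \ref{as:design}--\ref{as:mom} follow from Assumptions 1, 2 and 4 of \citet{ZM23}, and Assumption \ref{as:ker} holds for every fixed kernel with $\gamma>0$. All their designs, including minimization, are therefore covered. Assumption \ref{as:design}(b) adds response-adaptive designs, and the limits $\pi(s)$ need not be known. Under simple randomization or stratified permuted blocks of fixed size, Chernoff and union bounds give Assumption \ref{as:bal} whenever
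\begin{equation}\label{eq:log}
n\min_sp(s)/\log(2J)\to\infty .
\end{equation}
This permits $o(n/\log n)$ strata of comparable probability.

\section{Interaction tests for general covariates}\label{sec:test}

\subsection{Stratified-adjusted Wald test}

Let $X=S$ have levels $0,\dots,K$, and let $\pi(s)=1/2$. The statistic of \citet{ZM23} is then
\[
W_n^{\rm strat}=\min_t\sum_x\frac{n_x(\hat\tau_x-t)^2}{2\hat\sigma_{1x}^2+2\hat\sigma_{0x}^2}.
\]
Here $n_x$ is the size of level $x$, $\hat\tau_x$ is its difference in means, and $\hat\sigma^2_{ax}$ is the mean squared deviation in its arm $a$.

\begin{theorem}\label{thm:fail}
Let $X=S$ be uniform on $\{0,\dots,K\}$, where $K\to\infty$, $K\log K=o(n)$ and $K^{3/2}/n\to\ell\in[0,\infty]$. Let $Y(1)$ and $Y(0)$ be standard normal and independent of $X$. Under stratified permuted blocks of fixed size with equal allocation,
\[
\pr(W_n^{\rm strat}>\chi^2_{K,1-\alpha})\to1-\Phi(z_{1-\alpha}-2\sqrt2\,\ell).
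\]
\end{theorem}

The type I error can thus tend to one. The cause is the bias from estimated weights, familiar since \citet{W51}, which accumulates over the levels.

\subsection{Pairwise-adjusted interaction test}

We use only products of distinct units, and we apply the stratified adjustment to pairs. Define
\[
w_i=(2A_i-1)\frac{n(S_i)}{n_{A_i}(S_i)},\qquad
w_{ij}=w_i(2A_j-1)\frac{n(S_j)-I(S_i=S_j)}{n_{A_j}(S_j)-I(S_i=S_j,A_i=A_j)} ,
\]
and note that $w_{ij}=w_{ji}$. Let $\hat\tau=n^{-1}\sum_iw_i\{Y_i-g(Z_i)\}$ and $\hat R_i=Y_i-g(Z_i)-A_i\hat\tau$. With $k_{ij}=k(X_i,X_j)$, put
\[
\hat k_{ij}=k_{ij}-\frac{\sum_{l\ne i}k_{il}+\sum_{l\ne j}k_{jl}}{n-2}+\frac{\sum_{l\ne m}k_{lm}}{(n-1)(n-2)} .
\]
Let $M$ be the $n\times n$ matrix with zero diagonal and $M_{ij}=\hat R_i\hat R_j\hat k_{ij}$ for $i\neq j$. The test statistic is
\[
T_n=\frac1n\sum_{i\ne j}w_{ij}M_{ij}.
\]

For $v\in\mathbb R^n$, let $\bar v_a(s)$ be its mean over arm $a$ of stratum $s$, and define the matrix $B$ by
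\[
(Bv)_i=w_i\{v_i-\bar v_{A_i}(S_i)\}+\bar v_1(S_i)-\bar v_0(S_i).
\]
Let $\hat\lambda_1,\dots,\hat\lambda_n$ be the eigenvalues of $n^{-1}BMB^\T$. Let $\hat c_n$ be the $1-\alpha$ quantile, given the data, of $\sum_l\hat\lambda_l(G_l^2-1)$, where the $G_l$ are independent standard normal variables. The pairwise-adjusted test is
\[
\phi_n^{\rm pair}=I(T_n>\hat c_n),
\]
with $\phi_n^{\rm pair}=0$ if some $n_a(s)<2$.

\begin{theorem}\label{thm:size}
Under Assumptions \ref{as:design}--\ref{as:ker} and $H_0$, $\lim_{n\to\infty}E(\phi_n^{\rm pair})=\alpha$.
\end{theorem}

\begin{theorem}\label{thm:cons}
Let Assumptions \ref{as:design}--\ref{as:ker} hold, let $k$ be positive semi-definite, and put $\theta=E\{\delta(X)\delta(X')k(X,X')\}$. If $n\theta/\gamma\to\infty$, then $E(\phi_n^{\rm pair})\to1$.
\end{theorem}

\begin{corollary}\label{cor:ker}
Let Assumptions \ref{as:design}--\ref{as:mom} hold.

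(i) Let $X$ be discrete with probabilities $p_x\le1-c$, and let $k(x,y)=I(x=y)$. If $n^2\sum_xp_x^2\to\infty$, the limiting size is $\alpha$. With $K+1=o(n^2)$ levels and $c\le Kp_x\le C$, the power tends to one whenever $n\var(\tau_X)/\sqrt K\to\infty$.

(ii) Let $X\in\mathbb R^d$ have a fixed law that is not a point mass, and let $k(x,y)=\exp(-\|x-y\|^2)$. The limiting size is $\alpha$, and the power tends to one against every fixed alternative.
\end{corollary}

\begin{remark}
The condition $n^2\sum_xp_x^2\to\infty$ says only that the expected number of pairs of units sharing a level diverges. The test never estimates a mean or a variance within a level.
\end{remark}

\section{Optimality for categorical covariates}\label{sec:opt}

\begin{assumption}\label{as:cat}
$X$ has levels $0,\dots,K$, with $1\le K=o(n^2)$ and $c\le Kp_x\le C$.
\end{assumption}

Let $\mu_a(Z)=E\{Y(a)\mid Z\}$ and $g^*(Z)=\{1-\pi(S)\}\{\mu_1(Z)-\tau\}+\pi(S)\mu_0(Z)$. Define
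\begin{gather*}
v_x=E\Big[\frac{\var\{Y(1)\mid Z\}}{\pi(S)}+\frac{\var\{Y(0)\mid Z\}}{1-\pi(S)}+\{\mu_1(Z)-\mu_0(Z)-\tau_x\}^2\Bigm|X=x\Big],\\
k_{p,v}(x,y)=\frac{I(x=y)}{p_xv_x}-\frac1{v_xv_y\sum_zp_z/v_z},\qquad
\Delta_n(P)=n\min_t\sum_x\frac{p_x(\tau_x-t)^2}{v_x}.
\end{gather*}
Write $\beta_K(\Delta)=\pr\{\chi_K^2(\Delta)>\chi^2_{K,1-\alpha}\}$, where $\chi_K^2(\Delta)$ has noncentrality $\Delta$.

\begin{theorem}\label{thm:power}
Let Assumptions \ref{as:design}, \ref{as:bal} and \ref{as:cat} hold, and let Assumption \ref{as:mom} hold for $g^*$. Run the test with $g$ and $k=k_{p',v'}$, where
\begin{equation}\label{eq:tune}
\max_x\big[E\{(g-g^*)^2\mid X=x\}+|p'_x/p_x-1|+|v'_x-v_x|\big]\to0 .
\end{equation}
Then $E(\phi_n^{\rm pair})-\beta_K\{\Delta_n(P)\}\to0$.
\end{theorem}

\begin{remark}
In the setting of \citet{ZM23}, take $Z=(S,X)$. Then $v_x/p_x$ is their $s_x^2$, so $\beta_K\{\Delta_n(P)\}$ is the local power of their test. Here $g$ and $k$ have a fixed number of coefficients, for which consistent full-sample estimates may be substituted. Indeed, $T_n$ and $n^{-1}BMB^\T$ are polynomials of fixed degree in these coefficients. Under the null and local alternatives, they are $O_P(1)$ at each point by Lemma \ref{lem:exp}, so an $o_P(1)$ perturbation changes them by $o_P(1)$. Enlarging $Z$ cannot increase $v_x$, because $g^*$ minimizes the conditional variance of the score $\psi$ of Appendix \ref{app:not}.
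\end{remark}

\begin{remark}\label{re:pilot}
No rate is required in \eqref{eq:tune}. Suppose that \eqref{eq:log} holds and that assignments do not use the strata of later units. Then the first $m=o(n)$ units may be used to choose $g$ and $k$ and be set aside, since Assumptions \ref{as:design} and \ref{as:bal} hold for the other units conditionally on them. For example, take permuted blocks, bounded outcomes and $Z=(S,X)$, and suppose that every nonzero $n\pr(S=s,X=x)$ exceeds $\log(2JK)$ by a uniformly diverging factor. For suitable $m$, sample frequencies, means and variances then satisfy \eqref{eq:tune} in probability, by Chernoff, Hoeffding and union bounds. For $X=S$, this covers $K\log K=o(n)$.
\end{remark}

The next theorem shows that this power cannot be improved, even by a test that knows the design and the null law. Let $0\le\Delta_n^0=O(\sqrt K)$, and let $\epsilon_n\to0$ with $n\epsilon_n^2/\sqrt K\to\infty$. Let $\mathcal A_n$ be the set of laws $P'$ such that $\Delta_n(P')\ge\Delta_n^0$ and, for $a=0,1$, the law of $(Z,Y(a))$ has a density in $[1-\epsilon_n,1+\epsilon_n]$ relative to its law under $P$. The same $\pi(s)$ is used for all these laws.

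\begin{theorem}\label{thm:opt}
Let $P$ satisfy $H_0$, $|Y(a)|\le C$, condition \eqref{eq:log}, Assumptions \ref{as:design}, \ref{as:bal} and \ref{as:cat}, and Assumption \ref{as:mom} for $g^*$. Every sequence of tests $\phi_n(O_1,\dots,O_n)$ with $\limsup_nE_P(\phi_n)\le\alpha$ satisfies
\[
\limsup_n\Big\{\inf_{P'\in\mathcal A_n}E_{P'}(\phi_n)-\beta_K(\Delta_n^0)\Big\}\le0 .
\]
If Assumption \ref{as:bal} holds along every sequence from $\mathcal A_n$, the test of Theorem \ref{thm:power} attains this bound.
\end{theorem}

\begin{remark}\label{re:n2}
The range $K=o(n^2)$ cannot be enlarged. If $K\ge cn^2$ and the other conditions of Theorem \ref{thm:opt} hold, there is a constant $c'>0$ such that no test of limiting level $\alpha$ has power tending to one uniformly over $\var(\tau_X)\ge c'$.
\end{remark}

\section{Extension to small strata}\label{sec:small}

When $X$ is a function of $S$, Assumption \ref{as:bal} limits the number of levels. This limit disappears under stratified permuted blocks. In that design, the units of each stratum fill successive blocks of fixed size $b$. Each block is an independent random arrangement of $b\pi_1$ treatments and $b\pi_0$ controls, where $\pi_0+\pi_1=1$.

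Put $\kappa_{ij}=(b-1)\pi_{A_j}/\{b\pi_{A_j}-I(A_i=A_j)\}$ if units $i$ and $j$ share a block, and $\kappa_{ij}=1$ otherwise. Let $\tilde\psi_i=(2A_i-1)\{Y_i-g(Z_i)-A_i\tilde\tau\}/\pi_{A_i}$, where $\tilde\tau$ solves $\sum_i\tilde\psi_i=0$. Let $K_2$ be the number of levels whose size $n_x$ is at least two. With $x$ ranging over these levels, define
\[
V_x=\frac1{n_x}\sum_{i\ne j:\,X_i=X_j=x}\kappa_{ij}\tilde\psi_i\tilde\psi_j,\qquad
\phi_n^{\rm block}=I\Big\{\sum_xV_x>z_{1-\alpha}\Big(\sum_xV_x^2\Big)^{1/2}\Big\}.
\]

\begin{theorem}\label{thm:block}
Let $X$ be a function of $S$, with any number of strata, and use stratified permuted blocks with $b\pi_0,b\pi_1\ge2$. Suppose that $E\{R(a)^8\mid X\}\le C$, that Assumption \ref{as:mom}(ii) holds, and that $K_2\to\infty$ in probability. Under $H_0$, $E(\phi_n^{\rm block})\to\alpha$. With $m_x=(n_x-1)\delta(x)^2$, the power tends to one if $\sum_xm_x/(K_2+\sum_xm_x^2)^{1/2}\to\infty$ in probability.
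\end{theorem}

For equally likely levels, $K_2\to\infty$ whenever $K\to\infty$ and $K=o(n^2)$. The theorem thus covers treatment-by-center interaction with a few patients per center.

\section{Discussion}\label{sec:disc}

The pairwise-adjusted test matches the limiting size and local power of the stratified-adjusted test where that test is known to be valid. It remains valid with continuous covariates, many levels, many strata and arbitrary working adjustments, under the assumptions of Section \ref{sec:frame}.

Our results are asymptotic, and we report no simulations. When there are too many levels to achieve \eqref{eq:tune} from the data, the constant in Theorem \ref{thm:opt} is an oracle benchmark; Corollary \ref{cor:ker} then attains only its order. Response-adaptive rules may use the covariates of the current unit only through its stratum. We do not claim that minimization satisfies Assumption \ref{as:bal} when $J$ grows. Two cases remain open: response-adaptive allocation with many strata, and an additional covariate crossed with many strata of bounded size.

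\appendix

\section{Notation used in the appendices}\label{app:not}

A \emph{cell} is a pair $r=(s,a)$, and $r(i)=(S_i,A_i)$. Put $n_r=n(s)$, $N_r=n_a(s)$, $\pi_{(s,1)}=\pi(s)$ and $\pi_{(s,0)}=1-\pi(s)$. Let $Q$ be the law of $O=(Z,A,Y(A))$ when $A$ given $W$ is Bernoulli with mean $\pi(S)$. Let $Q_r$ be its conditional law given the cell. Unmarked norms of functions are $L^2$ norms under $Q$ or $Q\otimes Q$, $\|\cdot\|_{rr'}$ is the norm under $Q_r\otimes Q_{r'}$, and $\|\cdot\|_F$ is the Frobenius norm.

On $L^2(Q)$, define the orthogonal projections
\[
\Pi_0u=E(u\mid S),\quad \Pi_1u=u-E(u\mid S,A),\quad \Pi=\Pi_0+\Pi_1,\quad \Pi^\circ u=\Pi u-Eu .
\]
For a kernel $f(o,o')$, let $f^\Pi=(\Pi\otimes\Pi)f$, $f^\circ=(\Pi^\circ\otimes\Pi^\circ)f$, $f_{ab}=(\Pi_a\otimes\Pi_b)f$ and $\bar f(o)=\int f(o,o')Q(do')$. We call $f$ \emph{degenerate} if $\bar f=0$. Note that $\overline{f^\Pi}=\Pi\bar f$.

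Put $\omega_i=\pi_{r(i)}|w_i|$, $\omega_{ij}=\pi_{r(i)}\pi_{r(j)}|w_{ij}|$ and $D=B\operatorname{diag}\{(2A_i-1)\pi_{r(i)}\}$. For independent $O_1^*,\dots,O_n^*$ with law $Q$, write
\[
U(f)=\sum_{i\ne j}\omega_{ij}f(O_i,O_j),\qquad U^*(f)=\sum_{i\ne j}f(O_i^*,O_j^*).
\]
Let $[f]$ and $[f]^*$ be the matrices with zero diagonal and off-diagonal entries $f(O_i,O_j)$ and $f(O_i^*,O_j^*)$. For symmetric $f$, the variance formula for $U$-statistics gives
\begin{equation}\label{eq:hoef}
U^*(f)=n(n-1)Ef+O_P(n\|f\|+n^{3/2}\|\bar f\|).
\end{equation}

For a symmetric kernel or matrix $f$ with eigenvalues $\lambda_l$, let $\cL(f)$ be the law of $\sum_l\lambda_l(G_l^2-1)$. Evaluating two centered quadratic forms at the same Gaussian sequence couples $\cL(f)$ and $\cL(f')$ at $L^2$ distance $\sqrt2\|f-f'\|$, with the Frobenius norm for matrices. Put
\[
\varrho(f)=n^{-1}E[E\{f(O,O')^2\mid O\}^2]+n^{-2}Ef^4 .
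\]
A sequence of symmetric degenerate kernels $f$ of bounded norm is \emph{regular} if, for each $\eta>0$, there are symmetric degenerate $f'$ with $\limsup_n\|f-f'\|\le\eta$ and $\varrho(f')\to0$.

Finally, let $\psi(O)=(2A-1)R(A)/\pi_{(S,A)}$ and $h(o,o')=\psi(o)\psi(o')\tilde k(x,x')$, and let $\cK$ be the integral operator of $\tilde k$. Then $E(\psi\mid X)=\delta(X)$, $\bar h=\psi\,\cK\delta$ and $Eh=\langle\delta,\cK\delta\rangle=\theta$. Assumption \ref{as:mom}(i) gives $E(\psi^2\mid X)\le C$ and hence $\|h\|\le C\gamma$.

\section{Proof of the main results}

The proofs use Lemmas \ref{lem:red}--\ref{lem:inv} of Appendix \ref{app:add}. To prove a limit, it suffices to prove it along a further subsequence of any subsequence, and we do so freely.

\subsection{Proof of Theorem \ref{thm:fail}}
Condition on $(S^{(n)},A^{(n)})$. By Chernoff's bound, we may assume that $n_x=\{1+o(1)\}n/K$ uniformly in $x$. Each arm of level $x$ has $n_x/2+O(1)$ units. Let $\xi_x=(\hat\sigma_{1x}^2+\hat\sigma_{0x}^2)/2$ and $b_x=n_x/(4\xi_x)$. Then
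\[
W_n^{\rm strat}=\sum_xb_x\hat\tau_x^2-\Big(\sum_xb_x\hat\tau_x\Big)^2\Big/\sum_xb_x .
\]
The $\hat\tau_x$ and $\xi_x$ are mutually independent, and $b_x\hat\tau_x^2=\{1+O(n_x^{-2})\}G_x^2/\xi_x$ with $G_x$ standard normal. Chi-square tail bounds give $\max_x|\xi_x-1|=o_P(1)$. Conditioning on the $\xi_x$ then shows that the subtracted term is $O_P(1)$.

Chi-square moments give $E(\xi_x-1)=-2/n_x+O(n_x^{-2})$, $E(\xi_x-1)^2=2/n_x+O(n_x^{-2})$ and $E(\xi_x-1)^6=O(n_x^{-3})$. They also show that each fixed negative moment of $\xi_x$ is eventually bounded. The identity
\[
1/\xi=1-(\xi-1)+(\xi-1)^2-(\xi-1)^3/\xi
\]
now yields $E(b_x\hat\tau_x^2)=1+4/n_x+O(n_x^{-3/2})$. These terms have variance $2+o(1)$ and bounded fourth moments. By Lyapunov's theorem, $[W_n^{\rm strat}-K-\{4+o(1)\}K^2/n]/\sqrt{2K}$ is asymptotically standard normal. Since $(\chi^2_{K,1-\alpha}-K)/\sqrt{2K}\to z_{1-\alpha}$, the result follows. \qed

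\subsection{Proof of Theorem \ref{thm:size}}
We first show that $h^\circ/\gamma$ is regular, whether or not $H_0$ holds. Let $h_t$ be $h$ with $\psi$ replaced by $\psi I(|\psi|\le t)$. Assumption \ref{as:mom}(i) gives $\lim_{t\to\infty}\limsup_n\|h-h_t\|/\gamma=0$, and Assumption \ref{as:ker} gives $\varrho(h_t/\gamma)\to0$ for each $t$. By Jensen's inequality, a conditional expectation in either argument increases neither term of $\varrho$. Both terms are fourth powers of norms, and $\Pi^\circ$ is a signed sum of four conditional expectations. Hence $\varrho(h_t^\circ/\gamma)\to0$. Since $\|h^\circ-h_t^\circ\|\le\|h-h_t\|$, regularity follows.

Next, let $\Pi'u=u-E(u\mid S,X,A)$. Its range lies in that of $\Pi$, and $E\{(\Pi'\psi)^2\mid X\}\ge c$ by Assumption \ref{as:mom}(ii). Therefore
\[
\|h^\Pi\|^2\ge\|(\Pi'\otimes\Pi')h\|^2=E\{(\Pi'\psi)(O)^2(\Pi'\psi)(O')^2\tilde k(X,X')^2\}\ge c^2\gamma^2 .
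\]

Under $H_0$, $h$ is degenerate, so $h^\Pi=h^\circ$. Order the eigenvalues $\lambda_l$ of $h^\circ/\gamma$ by decreasing absolute value. Along a subsequence, $\lambda_l\to\lambda_l^\infty$ for each $l$ and $\sum_l\lambda_l^2\to\sigma^2>0$. Choose $l_n\to\infty$ so slowly that $\sum_{l\le l_n}(\lambda_l-\lambda_l^\infty)^2\to0$. The remaining eigenvalues are $O(l_n^{-1/2})$, so by Lyapunov's theorem their contribution has a normal limit, possibly zero. Thus $\cL(h^\circ/\gamma)$ converges to the law $F$ of $\sum_l\lambda_l^\infty(G_l^2-1)+\sigma_0G_0$ for some $\sigma_0\geq0$, with total variance $2\sigma^2$. At least one of the independent summands has a density, so $F$ is continuous.

By Lemmas \ref{lem:exp} and \ref{lem:inv}, $T_n/\gamma$ converges in distribution to $F$, and $\cL\{BMB^\T/(n\gamma)\}$ converges weakly to $F$ in probability. Continuity of $F$ makes the convergence of distribution functions uniform. Hence $F(\hat c_n/\gamma)\to1-\alpha$ in probability, while $F(T_n/\gamma)$ is asymptotically uniform on $(0,1)$. It follows that $\pr(T_n>\hat c_n)\to\alpha$. \qed

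\subsection{Proof of Theorem \ref{thm:cons} and Corollary \ref{cor:ker}}
The operator $\cK$ is positive semi-definite with norm at most $\gamma$, so $\|\cK\delta\|^2\le\gamma\theta$. Lemma \ref{lem:exp} and \eqref{eq:hoef} give
\[
T_n=(n-1)\theta+O_P\{\gamma+(n\gamma\theta)^{1/2}\},\qquad n^{-1}\|BMB^\T\|_F=O_P(\gamma).
\]
Chebyshev's inequality gives $\hat c_n=O_P(\gamma)$, which proves the theorem.

For part (i) of the corollary, let $\rho^2=\sum_xp_x^2$. Then
\[
\gamma^2=\rho^2-2\sum_xp_x^3+\rho^4\ge\sum_xp_x^2(1-p_x)^2\ge c^2\rho^2 .
\]
Centering multiplies $\varrho$ by at most a constant, and $\varrho(k)\le\rho^3/n+\rho^2/n^2$. Hence $\varrho(\tilde k/\gamma)\le C\{(n\rho)^{-1}+(n\rho)^{-2}\}\to0$, which is Assumption \ref{as:ker}. The power claim follows from $\theta=\sum_xp_x^2\delta(x)^2$ and $\gamma\le\rho$.

For part (ii), let $u$ be a nonzero centered function of $X$. Then $E\{u(X)u(X')k(X,X')\}$ is a Gaussian average over $t$ of $|E\{u(X)e^{it^\T X}\}|^2$, which is positive by uniqueness of Fourier transforms. So $\gamma$ is a positive constant, and $\theta>0$ under every fixed alternative. Assumption \ref{as:ker} holds because $k$ is bounded. \qed

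\subsection{Proof of Theorem \ref{thm:power}}
Write $\Delta=\Delta_n(P)$ and $k^*=k_{p,v}$. Define $\psi^*$, $h^*$ and $\cK^*$ from $(g^*,k^*)$, noting that $k^*$ is already centered. Direct calculation gives
\begin{equation}\label{eq:score}
\psi^*=(2A-1)\{Y-\mu_A(Z)\}/\pi_{(S,A)}+\mu_1(Z)-\mu_0(Z)-\tau .
\end{equation}
Thus $v_x=\var(\psi^*\mid X=x)\in[c,C]$. Moreover, $E(\psi^*\mid Z,A)$ does not depend on $A$, so $(h^*)^\Pi=h^*$.

Let $b(x)$ be the $x$th unit vector of $\mathbb R^{K+1}$ divided by $(p_xv_x)^{1/2}$. Let $\Gamma$ be the projection orthogonal to the vector with entries $(p_x/v_x)^{1/2}$. Then $k^*(x,y)=b(x)^\T\Gamma b(y)$, and the same representation shows that $k$ is positive semi-definite. With $e=\psi^*-\delta(X)$, the vector $e\,b(X)$ is centered and has identity covariance. Hence $h_0=e(o)e(o')k^*(x,x')$ has $K$ nonzero eigenvalues, all equal to one, and $h_0^\circ=h_0$. Also, $n\langle\delta,\cK^*\delta\rangle=\Delta\asymp n\|\delta\|^2$.

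Uniformly in $x$ and $y$,
\[
|k^*|\le C\{KI(x=y)+1\},\qquad |\tilde k-k^*|\le o(1)\{KI(x=y)+1\}.
\]
It follows that $\|\tilde k-k^*\|=o(\sqrt K)$, that $\gamma\asymp\sqrt K$, and that $\cK^*$ and $\cK-\cK^*$ have operator norms $O(1)$ and $o(1)$. In particular, $n\theta=\{1+o(1)\}\Delta$. Assumption \ref{as:ker} holds because $q\le CK$ and $E\tilde k^4\le CK^3$. Assumption \ref{as:mom} holds for $g$ by \eqref{eq:tune}.

If $\Delta/\sqrt K\to\infty$, the power tends to one by Theorem \ref{thm:cons}, and $\beta_K(\Delta)\to1$ by Chebyshev's inequality. Suppose therefore that $\Delta=O(\sqrt K)$, so that $\|\delta\|\to0$. The bounds above and \eqref{eq:tune} give
\[
\|h-h^*\|=o(\sqrt K),\quad \|\bar h-\overline{h^*}\|=o(\|\delta\|),\quad \|h^*-h_0\|\le C\sqrt K\|\delta\|=o(\sqrt K).
\]
Both $h^\Pi$ and $h^\circ$ are therefore within $o(\sqrt K)$ of $h_0$, and $h_0/\sqrt K$ is regular. Lemmas \ref{lem:exp} and \ref{lem:inv}, with \eqref{eq:hoef} applied to $(h-h^*)^\Pi$, give
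\[
\hat c_n=\chi^2_{K,1-\alpha}-K+o_P(\sqrt K),\qquad T_n=n^{-1}U^*(h^*)+o_P(\sqrt K).
\]
Two cases remain.

\emph{Case 1: $K$ is constant and $\Delta\to\Delta_\infty$.} Let $\zeta_i$ be $\psi^*\Gamma b(X)$ evaluated at $O_i^*$. Then
\[
n^{-1}U^*(h^*)=\Big\|n^{-1/2}\sum_i\zeta_i\Big\|^2-n^{-1}\sum_i\|\zeta_i\|^2 .
\]
Here $n\|E\zeta_1\|^2=\Delta$, $\var(\zeta_1)-\Gamma\to0$, and $\|\zeta_1\|^2$ is uniformly integrable. The Lindeberg theorem and the weak law give $T_n+K\to\chi_K^2(\Delta_\infty)$ in distribution.

\emph{Case 2: $K\to\infty$ and $\Delta/\sqrt{2K}\to\rho$.} In the Hoeffding decomposition of $n^{-1}U^*(h^*)$, the mean is $(1-1/n)\Delta$ and the linear part is $O_P(\sqrt\Delta)=o_P(\sqrt K)$. The degenerate part has a kernel within $\|h^*-h_0\|$ of $h_0$. Lemma \ref{lem:inv} gives $T_n/\sqrt{2K}\to N(\rho,1)$, which is also the limit of $\{\chi_K^2(\Delta)-K\}/\sqrt{2K}$.

In both cases the rejection probability is $\beta_K(\Delta)+o(1)$. \qed

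\subsection{Proof of Theorem \ref{thm:opt} and Remark \ref{re:n2}}
Outcomes are bounded, so passing from $P$ to $P'\in\mathcal A_n$ changes $g^*$, $v_x$ and $\log p_x$ by $O(\epsilon_n)$ uniformly and preserves Assumption \ref{as:mom}. Attainment therefore follows from Theorem \ref{thm:power}. For the bound, fix $\eta>0$ and put $\Delta'=\Delta_n^0+\eta\sqrt K$. Pass to a subsequence on which $(K,\Delta')$ is in Case 1 or Case 2 above.

\emph{Alternatives.} For $u\in\mathbb R^{K+1}$, let $t_u(x)=u_x/(np_xv_x)^{1/2}$. Give $(Z,Y(a))$ the density $1+t_u(X)\psi^*\{Z,a,Y(a)\}$ relative to $P$. By \eqref{eq:score} and $H_0$, the two densities integrate to one and give $Z$ the same law. When they are positive, they define a law $P_u$, with potential outcomes independent given $Z$. Under $P_u$, the $p_x$ are unchanged, level $x$ has effect $\tau+t_u(x)v_x$, and $Q$ becomes $Q_u=(1+t_u\psi^*)Q$.

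In Case 1, let the prior $\nu$ be uniform on the sphere $\|u\|^2=\Delta'$ in the range of $\Gamma$. In Case 2, take independent symmetric $u_x=\pm\{\Delta'/(K+1)\}^{1/2}$, conditioned on $\|u-\Gamma u\|^2\le\Delta'/\sqrt K$. This event has probability tending to one, because $E\|u-\Gamma u\|^2=\Delta'/(K+1)$. Uniformly on the support of $\nu$, we have $\sup|t_u\psi^*|=O\{(\Delta'/n)^{1/2}\}=o(\epsilon_n)$ and
\[
\Delta_n(P_u)=\{1+o(1)\}\|\Gamma u\|^2=\{1+o(1)\}\Delta' .
\]
Hence $P_u\in\mathcal A_n$ for large $n$.

\emph{Reduction to independent observations.} Take $N\ge n$ independent observations from $Q$ or $Q_u$. Use the strata of the first $n$ as $S^{(n)}$, sort all $N$ observations into stacks by cell, and run the design as in the proof of Lemma \ref{lem:red}. If the stacks are extended by independent draws, this reproduces the trial exactly. Let $\mathcal F$ be the event that an extension is needed. By \eqref{eq:log}, stack $r=(s,a)$ has $\{1+o_P(1)\}N\pi_rp(s)$ entries under $Q$, uniformly in $r$. By \eqref{eq:log} and Assumption \ref{as:bal}, the trial uses $\{1+o_P(1)\}n\pi_rp(s)$ of them. We can therefore choose $N$ with $N/n\to1$ and $\pr(\mathcal F)\to0$ under $Q$. Let $\phi'$ equal $\phi_n$ off $\mathcal F$ and zero on $\mathcal F$. It is a randomized test based on the $N$ observations.

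\emph{Likelihood ratio.} Let $L$ be the likelihood ratio of the $\nu$-mixture to the null for these observations, and let $E_0$ and $E_\nu$ be the corresponding expectations. Then
\[
E_0L^2=\iint(1+u^\T u'/n)^N\,d\nu\,d\nu\le\iint\exp(Nu^\T u'/n)\,d\nu\,d\nu .
\]
Compute $T_N$ from the $N$ observations with the $g^*$ and $k^*$ of $P$. Let $V=T_N+K$ in Case 1 and $V=T_N/\sqrt{2K}$ in Case 2. By the proof of Theorem \ref{thm:power}, $V$ has a limit $F_0$ under the null. It has a limit $F_1$ along every sequence in the support of $\nu$, and hence under the mixture. These limits are $\chi_K^2$ and $\chi_K^2(\Delta_\infty)$, or $N(0,1)$ and $N(\rho,1)$.

The ratio $\ell=dF_1/dF_0$ is increasing, and $\limsup E_0L^2\le\int\ell^2dF_0$. In Case 1, this holds because $\ell(\|G\|^2)$ is the average of $\exp(u^\T G-\|u\|^2/2)$ over the limiting sphere, for $G$ standard normal in $\mathbb R^K$. In Case 2, the last double integral is at most $\{1+o(1)\}\cosh^{K+1}[N\Delta'/\{n(K+1)\}]$, which tends to $e^{\rho^2}$. For bounded continuous $f$, it follows that
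\[
\limsup E_0\{L-f(V)\}^2=\limsup\{E_0L^2-2E_\nu f(V)+E_0f(V)^2\}\le\int(\ell-f)^2dF_0 .
\]
The right side can be made arbitrarily small, so $E_0(L-y)_+\to\int(\ell-y)_+dF_0$ for every $y$. Take $y=\ell(t_\alpha)$, where $t_\alpha$ is the $1-\alpha$ quantile of $F_0$. Since $E_\nu\phi'\le yE_0\phi'+E_0(L-y)_+$, we obtain $\limsup E_\nu\phi'\le1-F_1(t_\alpha)$. By the Cauchy--Schwarz inequality, $\pr(\mathcal F)\to0$ under the mixture as well. The average power of $\phi_n$ is thus at most $\beta_K(\Delta')+o(1)$. Letting $\eta\downarrow0$ proves the theorem.

For Remark \ref{re:n2}, take independent symmetric $u_x=\pm t\{n/(K+1)\}^{1/2}$ with $t$ a small constant. Then $P_u$ is well defined, and $\var(\tau_X)\ge ct^2$ with prior probability tending to one. Also $E_0L^2\le\exp\{N^2t^4/(2K)\}\le\exp(Ct^4)$. By the same reduction, the average power is at most $\alpha+\{\exp(Ct^4)-1\}^{1/2}+o(1)$, which stays below one for small $t$. \qed

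\subsection{Proof of Theorem \ref{thm:block}}
Let $\psi_i$ and $V_x^0$ be $\tilde\psi_i$ and $V_x$ with $\tau$ in place of $\tilde\tau$. Put $\rho_i=|R_i(0)|+|R_i(1)|$ and $d_i=R_i(1)-R_i(0)$. Moments of quantities indexed by $x$ are conditional on $X_1,\dots,X_n$. Blocks are nested in levels, so the levels are conditionally independent.

The weight $\kappa_{ij}$ is $\pi_{A_i}\pi_{A_j}$ divided by the probability of the observed pair of assignments. Hence $E(\kappa_{ij}\psi_i\psi_j\mid W^{(n)})=d_id_j$ and $EV_x^0=m_x$. Let $\Psi_x=\sum\psi_i$, with sums over the units of level $x$. Then
\[
\Psi_x-n_x\delta(x)=\sum\{d_i-\delta(x)\}+\sum(\psi_i-d_i).
\]
The first sum has independent centered terms. Given $W^{(n)}$, the second is a sum of independent centered block totals. The Marcinkiewicz--Zygmund inequality bounds the eighth moment of each sum by $Cn_x^4$. Since $n_xV_x^0=\Psi_x^2+O(\sum\rho_i^2)$, we get $E(V_x^0)^4\le C(1+m_x)^4$.

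Given $(S^{(n)},A^{(n)})$, the $\psi_i$ are independent. The conditional variance of $V_x^0$ is at least that of its degenerate part, which is
\[
2n_x^{-2}\sum_{i\ne j}\kappa_{ij}^2\var(\psi_i\mid S_i,A_i)\var(\psi_j\mid S_j,A_j).
\]
Here $\kappa_{ij}\ge1/2$, and each of the four pairs of assignments has probability at least $c$. Averaging and using Assumption \ref{as:mom}(ii) gives $\var(V_x^0)\ge c$.

The decomposition used for $\Psi_x$, applied to the whole sample, gives $d=\tilde\tau-\tau=\sum_i\psi_i/\sum_i(A_i/\pi_1)=O_P(n^{-1/2})$. Furthermore,
\[
V_x=V_x^0-2dL_x+O(d^2n_x),\qquad L_x=n_x^{-1}\sum_{i\ne j}\kappa_{ij}\psi_iA_j/\pi_1 .
\]
We have $EL_x=(n_x-1)\delta(x)$ and $|L_x|\le C(|\Psi_x|+n_x^{-1}\sum\rho_i)$, so $EL_x^2\le Cn_x(1+m_x)$. With $m=\sum_xm_x$, it follows that $|\sum_xEL_x|\le(nm)^{1/2}$ and $\sum_xEL_x^2\le Cn(1+m)$. Replacing $V_x$ by $V_x^0$ therefore changes $\sum_xV_x$ and $(\sum_xV_x^2)^{1/2}$ by $O_P\{(1+m)^{1/2}\}$.

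Under $H_0$, $m=0$. Lyapunov's theorem for $\sum_xV_x^0$ and Chebyshev's inequality for $\sum_x(V_x^0)^2$ then give the limiting size. In general, both $\sum_xV_x-m$ and $(\sum_xV_x^2)^{1/2}$ are $O_P\{(K_2+\sum_xm_x^2+m)^{1/2}\}$. This is $o_P(m)$ under the stated condition, which proves the power claim. \qed

\section{Additional results}\label{app:add}

When two matrices are compared below, rows and columns of zeros may be added and indices permuted. Neither operation changes $\cL$.

\begin{lemma}\label{lem:red}
Under Assumptions \ref{as:design} and \ref{as:bal}, $B$ and $D$ have operator norm at most $C$ with probability tending to one. The data can be constructed jointly with $O_1^*,\dots,O_n^*$ so that, for all sequences of symmetric $f\in L^2(Q\otimes Q)$ and centered $u\in L^2(Q)$,
\begin{align}
U(f)-U^*(f^\Pi)&=o_P(n\|f\|+n^{3/2}\|\bar f\|),\label{eq:red1}\\
\|D[f]D^\T-[f^\Pi]^*\|_F&=o_P(n\|f\|),\label{eq:red2}\\
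\textstyle\sum_i\omega_iu(O_i)&=O_P(\sqrt n\|u\|).\label{eq:red3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Construction.} For each cell $r$, take a \emph{stack} of independent draws $O_{(r,1)},O_{(r,2)},\dots$ from $Q_r$, independent across cells and of $S^{(n)}$. Run the design, giving the $j$th unit that enters cell $r$ the $j$th entry of its stack. By Assumption \ref{as:design}, the law of $O_i$ given $(S^{(n)},O_1,\dots,O_{i-1},A_i)$ is $Q_{r(i)}$, so this reproduces the law of the data. In case (a), generate $A^{(n)}$ from $S^{(n)}$ independently of the stacks. Given $S^{(n)}$, draw Bernoulli variables $A_i^*$ with means $\pi(S_i)$, independently of each other and of everything else, and read $O_i^*$ from the same stacks. The $O_i^*$ are independent with law $Q$ and have strata $S_i$. Let $N_r^*$ be their cell counts. Both samples use only positions $\xi=(r,j)$ with $j\le n_r$.

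Choose $\varepsilon\to0$ so slowly that the event
\[
\mathcal E=\{n_r\ge\varepsilon^{-4}\text{ and }|N_r-\pi_rn_r|\le\varepsilon n_r\text{ for all }r\}
\]
has probability tending to one. All errors below are restricted to $\mathcal E$. There, $\omega_i$ and $\omega_{ij}$ are $1+O(\varepsilon)$, and $N_r\ge cn_r$ gives the bounds on $B$ and $D$. Every position used by only one sample lies in
\[
\mathcal W=\{(r,j):j\le n_r,\ |j-\pi_rn_r|\le\varepsilon n_r+|N_r^*-\pi_rn_r|\}.
\]
Given $S^{(n)}$, this set is independent of the stacks, and its expected size in cell $r$ is at most $4\varepsilon n_r$. Since $E[n(s)\{n(s')-I(s=s')\}]\le n^2p(s)p(s')$,
\begin{equation}\label{eq:Lam}
\Lambda(f):=\sum_{r,r'}n_rn_{r'}\|f\|_{rr'}^2=O_P(n^2\|f\|^2).
\end{equation}

\emph{An exact identity.} For every cell $r=(s,a)$, the weights satisfy
\[
\sum_{i:\,r(i)=r}\omega_i=\pi_rn(s),\qquad \sum_{j\ne i:\,r(j)=r}\omega_{ij}=\omega_i\pi_r\{n(s)-I(S_i=s)\}.
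\]
Decompose each argument of $f$ by $\Pi_1+E(\cdot\mid S,A)$. The two identities turn each $E(\cdot\mid S,A)$ into $\Pi_0$, so
\begin{equation}\label{eq:id}
U(f)=\sum_{i\ne j}\omega_{ij}f_{11}(O_i,O_j)+2\sum_i\omega_iF(O_i)+\sum_{i\ne j}f_{00}(S_i,S_j),
\end{equation}
where $F(O)=\sum_s\{n(s)-I(S=s)\}f_{10}(O,s)$. The same formula, with unit weights and the $O_i^*$, gives $U^*(f^\Pi)$. The last terms of the two formulas coincide. Given $S^{(n)}$, $F$ is a fixed function with mean zero in each cell, and $f_{11}$ has mean zero in each cell in each argument. Because $F(O_i^*)=\sum_{j\ne i}f_{10}(O_i^*,S_j)$ has second moment at most $n\|f\|^2+n^2\|\bar f\|^2$,
\begin{equation}\label{eq:F}
\sum_rn_r\int F^2dQ_r=O_P(n^2\|f\|^2+n^3\|\bar f\|^2).
\end{equation}

\emph{Proof of \eqref{eq:red1} in case (a).} The first terms differ by $\sum_{\xi\ne\xi'}d_{\xi\xi'}f_{11}(O_\xi,O_{\xi'})$. The coefficients depend only on the strata and the two assignment vectors, and
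\[
d_{\xi\xi'}^2\le C\{\varepsilon^2+I(\xi\in\mathcal W)+I(\xi'\in\mathcal W)\}.
\]
Conditionally on these, terms for different unordered pairs are centered and uncorrelated. Given $S^{(n)}$, the difference therefore has second moment at most $C\varepsilon\Lambda(f_{11})$. In the same way, the difference of the second terms has second moment at most $C\varepsilon$ times the left side of \eqref{eq:F}. Markov's inequality, \eqref{eq:Lam} and \eqref{eq:F} give \eqref{eq:red1}.

\emph{Proof of \eqref{eq:red1} in case (b).} Condition on $S^{(n)}$ and put $j_r=\lfloor(\pi_r-\varepsilon)n_r\rfloor$. As $J$ is bounded, all $N_r$ and $N_r^*$ lie in $[j_r,j_r+3\varepsilon n_r]$ with probability tending to one. Let $H_{rr'}(j,l)$ be the sum of $f_{11}$ over pairs of distinct positions among the first $j$ of stack $r$ and the first $l$ of stack $r'$.

For $r\ne r'$, $H_{rr'}(j,l)-H_{rr'}(j_r,j_{r'})$ is a martingale in either index on these intervals, given the other stack. Its maximal absolute value over $l$ is thus a submartingale in $j$. Two applications of Doob's $L^2$ inequality bound its expected maximal square by $C\varepsilon n_rn_{r'}\|f_{11}\|_{rr'}^2$. For $r=r'$, only $j=l$ occurs, and one application gives the same bound. Also $H_{rr'}(j_r,j_{r'})=O_P(n\|f\|)$, and $\omega_{ij}=1+O(\varepsilon)$ is constant on each pair of cells. Summing over the boundedly many pairs shows that the first terms differ by $o_P(n\|f\|)$. The one-index version of this argument and \eqref{eq:F} handle the second terms.

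\emph{Proof of \eqref{eq:red3}.} As in \eqref{eq:id}, $\sum_i\omega_iu(O_i)=\sum_i\omega_i\Pi_1u(O_i)+\sum_i\Pi_0u(S_i)$. The second sum has independent centered terms. The first is bounded through its conditional variance in case (a), and by Doob's inequality in each cell in case (b).

\emph{Proof of \eqref{eq:red2}.} In this step, $f$ need not be symmetric. Let $f_r(o')=\int f(o,o')Q_r(do)$. The mean over cell $r$ of column $\xi'$ of $[f]$ is $f_r(O_{\xi'})+e_{r\xi'}$, where
\[
N_re_{r\xi'}=\sum_{j\le N_r,\ (r,j)\ne\xi'}\{f(O_{(r,j)},O_{\xi'})-f_r(O_{\xi'})\}-I(\xi'\text{ is in cell }r)f_r(O_{\xi'}).
\]
Let $\xi'$ be in cell $r'$. Doob's inequality, applied given $O_{\xi'}$ to the partial sums up to $n_r$, bounds the second moment of $e_{r\xi'}$ given $S^{(n)}$ by $C\|f\|_{rr'}^2/n_r$. This holds in both cases.

For $\xi\ne\xi'$ with $\xi$ in cell $r=(s,a)$, the $(\xi,\xi')$ entry of $D[f]-[(\Pi\otimes\mathrm{Id})f]$ is
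\[
(\omega_\xi-1)\{f(O_\xi,O_{\xi'})-f_r(O_{\xi'})\}-\omega_\xi e_{r\xi'}+\sum_{a'}\pi_{(s,a')}e_{(s,a')\xi'} .
\]
The diagonal entry is bounded by $C\sum_{a'}\{|f_{(s,a')}(O_\xi)|+|e_{(s,a')\xi}|\}$, and cell $r$ has at most $n_r\le\varepsilon^4n_r^2$ diagonal entries. Given $S^{(n)}$, the expected squared Frobenius norm is therefore at most $C\varepsilon^2\Lambda(f)$. Apply this bound once more, in the second argument, to $(\Pi\otimes\mathrm{Id})f$. Since $D$ is bounded, we obtain $\|D[f]D^\T-[f^\Pi]\|_F=o_P(n\|f\|)$.

Finally, when indexed by positions, $[f^\Pi]$ and $[f^\Pi]^*$ differ only in rows and columns in $\mathcal W$. Their expected squared distance given $S^{(n)}$ is at most $C\varepsilon\Lambda(f^\Pi)$.
\end{proof}

\begin{lemma}\label{lem:exp}
Under Assumptions \ref{as:design} and \ref{as:bal}, if $E\{R(a)^2\mid X\}\le C$ for $a=0,1$, then
\[
T_n=n^{-1}U^*(h^\Pi)+o_P(\gamma+\sqrt n\|\cK\delta\|),\qquad \|BMB^\T-[h^\Pi]^*\|_F=o_P(n\gamma).
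\]
\end{lemma}

\begin{proof}
Since $\sum_iw_iA_i=n$, we have $\sum_iw_i\hat R_i=0$ and, by \eqref{eq:red3},
\[
d=\hat\tau-\tau=n^{-1}\sum_i\omega_i\psi(O_i)=O_P(n^{-1/2}).
\]

We first replace $\hat k$ by $\tilde k$. The centering that defines $\hat k$ annihilates kernels of the form $u(x)+u(y)$. Hence $\hat k_{ij}=\tilde k_{ij}-a_i-a_j$, where
\[
a_i=\frac{\sum_{l\ne i}\tilde k_{il}}{n-2}-\frac{\sum_{l\ne m}\tilde k_{lm}}{2(n-1)(n-2)} .
\]
The next bounds concern only the observed data, so we may derive them from the original $W_i$. Given $W_i$, the first term of $a_i$ is centered with variance at most $Cq(X_i)/n$. The second term is $O_P(\gamma/n)$. Since $|\hat R_i|\le|R_i(0)|+|R_i(1)|+|d|$, we get $\sum_ia_i^2\hat R_i^2=O_P(\gamma^2)$ and $\sum_i\hat R_i^2=O_P(n)$. The replacement thus changes $M$ by $O_P(\sqrt n\gamma)$ in Frobenius norm.

It changes $T_n$ by $2n^{-1}\sum_ia_i\hat R_iz_i$, where $z_i=\sum_{j\ne i}w_{ij}\hat R_j$. Let $\bar R_a(s)$ denote the cell means of $\hat R$. For $i$ in cell $(s,a)$, the identity $\sum_jw_j\hat R_j=0$ gives
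\[
z_i=-w_i\Big[\bar R_1(s)-\bar R_0(s)+(2a-1)\frac{n(s)-1}{n_a(s)-1}\{\hat R_i-\bar R_a(s)\}\Big].
\]
On $\mathcal E$, therefore, $\sum_iz_i^2\le C\sum_i\hat R_i^2$. By the Cauchy--Schwarz inequality, the change in $T_n$ is $O_P(\gamma/\sqrt n)$.

After the replacement, $nT_n$ and $BMB^\T$ equal $U(\hat h)$ and $D[\hat h]D^\T$, with $\hat h=h-dh'+d^2h''$. Here, writing $\iota=A/\pi(S)$,
\[
h'=\{\psi(o)\iota(o')+\iota(o)\psi(o')\}\tilde k,\qquad h''=\iota(o)\iota(o')\tilde k .
\]
Both kernels have norm $O(\gamma)$. Because $E(\iota\mid X)=1$ and $\tilde k$ is centered, $h''$ is degenerate, and $\overline{h'}=\iota\,\cK\delta$ has mean zero. Apply Lemma \ref{lem:red} to $h$, $h'$ and $h''$, and \eqref{eq:hoef} to the projections of the last two. The factors $d$ and $d^2$ make their contributions negligible.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $f$ be regular, and let $\varphi$ be the characteristic function of $\cL(f)$. At each fixed $t$, the characteristic function of $n^{-1}U^*(f)$ is $\varphi(t)+o(1)$, and that of $\cL(n^{-1}[f]^*)$ is $\varphi(t)+o_P(1)$.
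\end{lemma}

\begin{proof}
Replacing $f$ by $f'$ changes $n^{-1}U^*(f)$ by at most $\sqrt2\|f-f'\|$ in $L^2$, and likewise the Gaussian quadratic form. For the first claim, we may therefore assume that $\varrho(f)\to0$.

Let $e_l$ be orthonormal eigenfunctions for the nonzero eigenvalues $\lambda_l$. They are centered because $f$ is degenerate. With $b(\eta,\eta')=\sum_l\lambda_l\eta_l\eta_l'$, we have $f(o,o')=b\{e(o),e(o')\}$ in $L^2$. Replace the sequences $e(O_i^*)$, one at a time, by independent sequences of independent standard normal variables. At step $i$, the terms involving the $i$th sequence sum to $L_i=2n^{-1}\sum_{j\ne i}b(\eta_i,\eta_j)$. Given the other sequences, $L_i$ has the same mean and variance before and after the replacement. By Taylor's formula, the characteristic function changes by at most $|t|^3/6$ times the sum of the two values of $E|L_i|^3$.

Given $\eta_i$, the summands of $L_i$ are independent and centered, with variance $\sigma^2(\eta_i)=\sum_l\lambda_l^2\eta_{il}^2$. Now $E\sigma^4(\eta_i)$ equals $E\{E(f^2\mid O)^2\}$ before the replacement and is at most $3\|f\|^4$ after it. Also, $Eb^4$ equals $Ef^4$ if neither argument is Gaussian. If one argument is Gaussian, it equals $3E\sigma^4$ evaluated at the other. Hence $\sum_iEL_i^4\le C\varrho(f)$, while $\sum_iEL_i^2\le4\|f\|^2$. The Cauchy--Schwarz inequality gives $\sum_iE|L_i|^3\to0$.

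After all replacements, the statistic is
\[
\sum_l\lambda_l\Big\{\Big(n^{-1/2}\sum_i\eta_{il}\Big)^2-1\Big\}-\sum_l\lambda_l\Big(n^{-1}\sum_i\eta_{il}^2-1\Big).
\]
The first sum has law $\cL(f)$, and the second has mean zero and variance $2\|f\|^2/n$. This proves the first claim.

Since $[f]^*$ has zero trace, $\cL(n^{-1}[f]^*)$ is the conditional law of $n^{-1}\sum_{i\ne j}G_iG_jf(O_i^*,O_j^*)$. Let $\hat\varphi$ be its characteristic function, and let the $G_i'$ be further independent standard normal variables. Then $E\hat\varphi(t)$ and $E|\hat\varphi(t)|^2$ are the characteristic functions of the statistics with kernels $G_iG_jf$ and $(G_iG_j-G_i'G_j')f$. These kernels are regular, with nonzero eigenvalues $\lambda_l$ and $\pm\lambda_l$, respectively. By the first claim, $E\hat\varphi(t)-\varphi(t)\to0$ and $E|\hat\varphi(t)|^2-|\varphi(t)|^2\to0$. Therefore $E|\hat\varphi(t)-\varphi(t)|^2\to0$.
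\end{proof}

\end{document}
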